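# The cost in sample size of converting between density estimation and Gaussian white noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Density estimation and Gaussian white noise cease to be asymptotically equivalent when the densities are too small. We determine, up to a factor $n^{o(1)}$, how many observations from one model are needed to reproduce $n$ observations from the other. The parameter space is a ball of flat Hölder densities on $[0,1]^d$ of any smoothness $\beta>0$, with a lower bound of order $n^{-\alpha}$ or with none. If $\alpha<(2\beta-d)/(2\beta+d)$, then $n+o(n)$ observations suffice in both directions, even where equivalence fails. Beyond this threshold a higher power of $n$ is needed, and no Gaussian experiment can stand in for the sample at a cost of $n^{o(1)}$. The exponent depends on the direction, and for the passage from sampling to white noise it has infinitely many phase transitions. Without a lower bound it equals $1+d/\beta$ in both directions, as for estimating the density and resampling. We also find the exponent for transferring composite tests from white noise to sampling.

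**AMS 2010 Subject Classification:** Primary 62B15; secondary 62G07, 62G10, 62G20.

**Keywords:** Le Cam deficiency; small densities; Gaussian white noise; additional observations; rejection sampling.

## 1 Introduction

Suppose that $n$ independent observations are drawn from an unknown density $f$ on $[0,1]^d$. The Gaussian counterpart of this model is

$$dY(x)=2\sqrt{f(x)}\,dx+n^{-1/2}\,dW(x),\qquad x\in[0,1]^d, \tag{1.1}$$

with $W$ a Brownian sheet. For $d=1$, Nussbaum [17] proved that the two models are asymptotically equivalent if the densities are bounded away from zero and have Hölder smoothness $\beta>1/2$. The smoothness condition is sharp [7], and an explicit equivalence map is given in [6].

Ray and Schmidt-Hieber [20] determined the role of the lower bound. Let $d=1$ and $1/2<\beta\le1$, and let the densities be of larger order than $n^{-\beta/(\beta+1)}\log^8n$. Under an interior condition on the parameter space $\Theta$, they showed that both squared Le Cam deficiencies are of the order

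$$1\wedge n^{\frac{1-2\beta}{2\beta+1}}\sup_{f\in\Theta}\int_0^1f(x)^{-\frac{2\beta+3}{2\beta+1}}\,dx. \tag{1.2}$$

In [21] they showed that equivalence fails once the densities reach the level $n^{-\beta/(\beta+1)}$. Densities with a known small factor are treated in [16].

For small densities the rate (1.2) equals one, and it no longer says how serious the failure is. This is the low count regime, in which Gaussian approximations are widely used. It is noted in [21] that pointwise estimation rates and tests of simple hypotheses behave alike in the two models however small the densities are, so that nonequivalence might overstate the difference between them.

This article measures the failure in units of sample size. We ask how large $N$ must be for $N$ observations in one model to reproduce $n$ observations in the other, with vanishing error in total variation. Every procedure and every lower bound for a bounded loss can then be transferred at the price of replacing $n$ by $N$.

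We work with the flat Hölder classes used in [20], which are ordinary Hölder balls for $\beta\le1$, and allow every $\beta>0$ and $d\ge1$. Put $s=\beta/d$ and suppose that the densities are bounded below by a multiple of $n^{-\alpha}$, $0\le\alpha\le1$. Define

$$e_k=\frac{\alpha}{s}+\frac{1-\alpha}{2ks}-(1-\alpha),\qquad k\ge1. \tag{1.3}$$

The required sample size is $N=n^{\nu+o(1)}$, where

$$\nu_{GD}=1+(e_1)_+,\qquad \nu_{DG}=1+\sup_{k\ge1}\Big(1-\frac1{2k}\Big)(e_k)_+,\qquad \nu_T=1+\sup_{k\ge2}\Big(1-\frac1k\Big)(e_k)_+ . \tag{1.4}$$

Here $\nu_{GD}$ is the exponent for producing a sample from white noise and $\nu_{DG}$ is that for producing white noise from a sample. The third exponent suffices, and is needed, to match every consistent test in white noise by a test based on a sample. Below the first two exponents the deficiency tends to one.

Lipschitz densities on the unit interval show all the phases.

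- By (1.2), equivalence holds only for $\alpha<1/5$. Nevertheless, $n+o(n)$ observations suffice in both directions for all $\alpha<1/3$.
- For $\alpha>1/3$ the cost is polynomial. No other choice of Gaussian mean and covariance removes it.
- Tests transfer from white noise at a cost $n^{o(1)}$ up to $\alpha=3/7$, and not beyond.
- The exponent $\nu_{DG}$ changes slope at $5/9,\ 19/31,\dots$, an infinite sequence with limit $2/3$.
- Without a lower bound, $n^{2+o(1)}$ observations are needed for all three tasks.

Thus the threshold (1.2) can be moved by a power of $n$ with a vanishing fraction of extra data. At the other end, the agreement observed in [21] for simple hypotheses fails polynomially for composite ones.

These results follow from bounds that, like (1.2), depend on $f$ through an integral. The constructions use rejection sampling with an estimated likelihood ratio in place of the Haar quantile coupling of [6, 20], which is why smoothness and dimension are unrestricted. They lose logarithmic factors and need $N>n$. We do not treat equal sample sizes, nor the transfer of tests from sampling to white noise.

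Several ingredients have precedents. The value of additional observations was studied by Le Cam [11] and Mammen [15], and as sample amplification in [1]. Rejection kernels are used for reductions between models in [5, 13], and the Poisson acceptance rule of Lemma 3 comes from exact simulation of diffusions [2]. Truncated multiresolution estimators of polynomial functionals appear in [10, 22]. Moment matching is the standard tool for lower bounds on functionals [4, 8, 12]. Lemma 6 is in the spirit of the $\chi^2$ comparison of channels [14], and Section 6.3 uses the noise operator and the Poincaré inequality on the discrete cube [18]. A positivity obstruction for couplings of empirical and Gaussian processes is studied in [9].

*Notation:* We write $a\lesssim b$ if $a\le Cb$ for a constant depending only on $\beta$, $d$ and parameters declared fixed, and $a\asymp b$ if also $b\lesssim a$. The total variation distance $\|P-Q\|_{\rm TV}$ takes values in $[0,1]$, and $H$ is the Hellinger distance.

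## 2 Main results

*Experiments:* In $\mathcal E^D_n(\Theta)$ we observe $n$ i.i.d. variables with density $f\in\Theta$, with joint law $P_f^n$. In $\mathcal E^G_n(\Theta)$ we observe (1.1), with law $Q_f^n$. The space $\Theta$ may depend on $n$ and is omitted from the notation. A *Gaussian experiment* consists of the laws of a Gaussian sequence whose mean and covariance are arbitrary functions of $f$.

For experiments $\mathcal E=(P_f)$ and $\mathcal F=(Q_f)$, the deficiency is

$$\delta(\mathcal E,\mathcal F)=\inf_{\mathsf M}\sup_{f\in\Theta}\|\mathsf MP_f-Q_f\|_{\rm TV},$$

the infimum being over Markov kernels. For any prior and any loss with values in $[0,1]$, it is at least the Bayes risk in $\mathcal E$ minus that in $\mathcal F$.

*Function spaces:* Let $\lfloor\beta\rfloor$ be the largest integer strictly below $\beta$. Denote by $\mathcal C^\beta(R)$ the set of densities $f\le R$ on $[0,1]^d$ whose derivatives of order $\lfloor\beta\rfloor$ are $(\beta-\lfloor\beta\rfloor)$-Hölder with constant $R$. The flat class $\mathcal H^\beta(R)$ consists of those $f\in\mathcal C^\beta(R)$ with

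$$|\partial^jf|\le Rf^{1-|j|/\beta},\qquad 1\le|j|<\beta .$$

For $d=1$ this is the class of [19, 20], up to the value of $R$. It contains densities with zeros.

*Functionals:* For $\gamma\ge0$ and $r=1\wedge(n/N)$ put

$$\rho_\gamma(x)=1\wedge\frac{r^{\gamma s}}{N^sf(x)^{1+s}},\qquad I_{k,\gamma}(f;N,n)=n\int f\rho_\gamma^{2k}. \tag{2.1}$$

Thus $\rho_\gamma$ is the relative size of a Hölder bump on a cube that contains $r^\gamma$ of the $N$ observations on average. We need the three cases

$$A=I_{1,0},\qquad B_k=I_{k,1/(2k-1)}\quad(k\ge1),\qquad T_k=I_{k,1/(k-1)}\quad(k\ge2).$$

**Theorem 1** (Upper bounds for both deficiencies). *Let $\beta,R>0$ and $d\ge1$. There is a constant $C_0$ with the following property, where $N_*=N/\log^{C_0}N$. If $1\le n\le N-N/\log N$, then there are Markov kernels $\mathsf M,\mathsf M'$ such that for all $f\in\mathcal H^\beta(R)$ and every fixed $K>0$,*

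*(i)* $\ \|\mathsf MQ_f^N-P_f^n\|_{\rm TV}^2\lesssim A(f;N_*,n)+N^{-K}$,

*(ii)* $\ \|\mathsf M'P_f^N-Q_f^n\|_{\rm TV}^2\lesssim\sum_{1\le k\le\log N}B_k(f;N_*,n)+N^{-K}$.

The kernels are the same for all $f$, so the theorem applies to every $\Theta\subset\mathcal H^\beta(R)$. Since $B_k\le A$, it gives the following.

**Corollary 1** (A vanishing fraction of extra observations). *If $\Theta\subset\mathcal H^\beta(R)$ and $N=n+\lceil2n/\log n\rceil$, then for some constant $C$,*

$$\delta(\mathcal E_N^D,\mathcal E_n^G)^2+\delta(\mathcal E_N^G,\mathcal E_n^D)^2\lesssim(\log n)^C\,n^{1-2s}\sup_{f\in\Theta}\int f^{-1-2s}.$$

For $d=1$ and densities bounded away from zero, the rate $n^{(1-2\beta)/(2\beta+1)}$ in (1.2) thus improves to $n^{1-2\beta}$, up to logarithms. For $f\gtrsim n^{-\alpha}$ the bound vanishes if $\alpha<(2s-1)/(2s+1)$.

**Theorem 2** (Transfer of tests). *Let $C_0$ and $N_*$ be as in Theorem 1 and $1\le n\le N_*$. For every test $\psi$ in $\mathcal E_n^G$ there is a test $\psi'$ in $\mathcal E_N^D$ such that for all $f\in\mathcal H^\beta(R)$,*

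$$P_f^N\psi'\le5\,Q_f^n\psi+\varepsilon(f),\qquad P_f^N(1-\psi')\le5\,Q_f^n(1-\psi)+\varepsilon(f),$$

*where $\varepsilon(f)^2\lesssim\sum_{2\le k\le\log N}T_k(f;N_*,n)+N^{-K}$ for every fixed $K$.*

For lower bounds we use the interior parameter space of [20]. Fix $R'<R$. Let $\Theta_0$ be the set of $f_0\in\mathcal H^\beta(R')$ such that $\Theta$ contains every $f\in\mathcal H^\beta(R)$ with $f_0/2\le f\le2f_0$. Two hypotheses are *consistently testable* if some sequence of tests has both maximal error probabilities tending to zero.

**Theorem 3** (Lower bounds). *Let $\Theta\subset\mathcal H^\beta(R)$, $n\to\infty$ and $N=N_n\ge n$.*

*(i) If $\sup_{\Theta_0}A(f;N\log^2n,n)/\log n\to\infty$, then $\delta(\mathcal E_N^G,\mathcal E_n^D)\to1$. Moreover, $\delta(\mathcal G_n,\mathcal E_n^D)\to1$ for every sequence of Gaussian experiments with $\delta(\mathcal E_N^D,\mathcal G_n)\to0$.*

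*(ii) If $\sup_{\Theta_0}B_k(f;N,n)/\log n\to\infty$ for some fixed $k\ge1$, then $\delta(\mathcal E_N^D,\mathcal E_n^G)\to1$.*

*(iii) If $\sup_{\Theta_0}T_k(f;N,n)/\log n\to\infty$ for some fixed $k\ge2$, then there are hypotheses in $\Theta$ that are consistently testable in $\mathcal E_n^G$, while the minimax sum of errors in $\mathcal E_N^D$ tends to one.*

The upper and lower bounds involve the same functionals. They differ by logarithmic factors, by the passage from $\Theta$ to $\Theta_0$, and by the restriction to fixed $k$.

The last restriction costs at most a factor $N^\epsilon$. Indeed, let $k_0>2+2/\epsilon+2/(\epsilon s)$. Wherever $\rho_\gamma<1$ in $B_{k_0}(f;N,n)$, we have $N^{-s}f^{-1-s}\le N^{\epsilon s/2}$. Hence $B_k(f;N^{1+\epsilon},n)\le B_{k_0}(f;N,n)+N^{-1}$ for all $k\ge k_0$, and likewise for $T_k$.

**Theorem 4** (The conversion exponents). *Let $R$ be sufficiently large, $0\le\alpha\le1$ and $\Theta=\{f\in\mathcal H^\beta(R):f\ge n^{-\alpha}/4\}$. Let $N=\lceil n^\nu\rceil$ for fixed $\nu\ge1$, and define the exponents by (1.4).*

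*(i) $\delta(\mathcal E_N^G,\mathcal E_n^D)$ tends to zero if $\nu>\nu_{GD}$ and to one if $\nu<\nu_{GD}$. In the latter case no Gaussian experiments $\mathcal G_n$ satisfy both $\delta(\mathcal E_N^D,\mathcal G_n)\to0$ and $\delta(\mathcal G_n,\mathcal E_n^D)\to0$.*

*(ii) $\delta(\mathcal E_N^D,\mathcal E_n^G)$ tends to zero if $\nu>\nu_{DG}$ and to one if $\nu<\nu_{DG}$.*

*(iii) If $\nu>\nu_T$, all hypotheses that are consistently testable in $\mathcal E_n^G$ are so in $\mathcal E_N^D$. If $\nu<\nu_T$, this is false.*

*For $\Theta=\mathcal H^\beta(R)$ and $\Theta=\mathcal C^\beta(R)$ the same statements hold with all three exponents equal to $1+d/\beta$.*

The expression maximized in $\nu_{DG}$ is a concave quadratic in $1/(2k)$. The maximizer passes from $k$ to $k+1$ when

$$\frac{\alpha}{1-\alpha}=1+s-\frac1{2k}-\frac1{2k+2}.$$

These transitions accumulate at $\alpha=(s+1)/(s+2)$, and from there on $\nu_{DG}=\alpha(1+1/s)$.

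All results also hold with the sample replaced by a Poisson process with intensity $nf$ or $Nf$. The constructions pass through Poisson processes, and the lower bounds are unaffected by constant factors in the sample sizes.

Sections 3 and 4 prove Theorems 1 and 2. Section 5 explains the exponents heuristically, and Section 6 proves Theorem 3. Theorem 4 and a lemma on Gaussian measures are proved in the appendix.

## 3 Conversion through polynomial experiments

In Sections 3 and 4 we put $L=\log N$ and $\zeta=L^{-51}$, and assume that $N$ is large. No attempt is made to optimize powers of $L$. A quantity is *negligible* if it is $O(N^{-K})$ for every $K$, uniformly in $f$. Sums of polynomially many such quantities are negligible.

We use the following standard facts.

- A sample of size $N$ yields a Poisson process with intensity $(1-L^{-2})Nf$, up to negligible error.
- A Poisson process or a white noise observation can be split into independent observations of the same type whose sizes add up to the original size.
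- Two Poisson processes with intensities $g_1,g_2$ are at total variation distance at most $\|\sqrt{g_1}-\sqrt{g_2}\|_2$. The same holds for unit white noise with drifts $2\sqrt{g_1},2\sqrt{g_2}$.
- By Bernstein's inequality, a Poisson process $X$ with intensity measure $\mu$ satisfies, except with probability $2e^{-cL^2}$,

$$\Big|\int q\,d(X-\mu)\Big|\le L\|q\|_{L^2(\mu)}+L^2\|q\|_\infty . \tag{3.1}$$

### 3.1 Localization

Let $\mathcal P$ denote the polynomials of degree less than $\beta$. On any cube, the $L^2$-projection onto $\mathcal P$ is bounded in supremum norm by a constant depending only on $\beta$ and $d$.

**Lemma 1.** *Let $f\in\mathcal H^\beta(R)$, and consider a cube of side $h$ on which $f$ takes the value $a$. Then $f\lesssim a+h^\beta$ on the cube. If $h^\beta\le a$, then*

$$|f/a-1|\lesssim(h^\beta/a)^{1/(\beta\vee1)}.$$

*If moreover $a/2\le f\le2a$ on the cube, then $f/a$ and $\sqrt{f/a}$ are uniformly within $O(h^\beta/a)$ of elements of $\mathcal P$.*

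*Proof.* Taylor's formula gives $|f-a|\lesssim\sum_{1\le j<\beta}a^{1-j/\beta}h^j+h^\beta$, which proves the first two claims. For the last, the function $y\mapsto f(x+a^{1/\beta}y)/a$ has bounded Hölder norm on a cube of side $h/a^{1/\beta}\le1$, and it takes values in $[1/2,2]$. Its square root therefore has bounded Hölder norm too. Take Taylor polynomials. ∎

Partition $[0,1]^d$ into equal cubes of side $b\asymp N^{-1/(\beta+d)}$, called *blocks*. Put $\tau=b^\beta\asymp1/(Nb^d)$.

**Lemma 2.** *Let $C_1$ be a sufficiently large constant. In either model, an observation of size $N/L^2$ gives a number $a$ for each block such that the following holds outside a negligible event. If $a\ge\tau L^{C_1}$, then $|f/a-1|\le\zeta$ on the block. Otherwise $f\lesssim\tau L^{C_1}$ on the block.*

*Proof.* Let $a$ be the normalized Poisson count, or the square of half the average of $dY$ over the block. By (3.1) or a Gaussian tail bound, $|\sqrt a-\sqrt{a^\circ}|\lesssim L^2\sqrt\tau$ for some value $a^\circ$ of $f$ on the block. Apply Lemma 1. ∎

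We call the blocks with $a\ge\tau L^{C_1}$ *kept* and the others *discarded*. From now on we condition on this pilot and assume the conclusion of Lemma 2. An independent Poisson or Gaussian observation of size $(1-2L^{-2})N$ remains. Bounds that hold conditionally on the pilot also hold on average.

Given $M\in[N/L^5,N]$, divide each kept block into equal cubes of side $h$, called *cells*, such that

$$\Lambda:=Mah^d\asymp L^{106}.$$

This is possible for large $C_1$. Put $\theta=h^\beta/a$, so that $\theta\lesssim L^{111s}N^{-s}a^{-1-s}$.

In the rest of Sections 3 and 4, $r$ and $\rho_\gamma$ are evaluated at $(N_*,n)$. Recall that $\tau^{1+s}\asymp N^{-s}$. Choosing first $C_1$ and then $C_0\ge112$ large, we obtain

$$L^{60}\theta\le\rho_0\ \text{ on every cell},\qquad \rho_\gamma=1\ \text{ on discarded blocks for all }0\le\gamma\le2/L. \tag{3.2}$$

### 3.2 Rejection sampling with an estimated likelihood ratio

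**Lemma 3.** *Let $P,Q$ be probability measures, $\ell=\log(dQ/dP)$ and $0<\eta\le1$. Suppose that for each $y$ one can draw independent copies of a variable $\hat\ell(y)\in[-\eta,\eta]$. Assume that $|E\hat\ell(y)-\ell(y)|\le\epsilon$ outside a set whose $P$- and $Q$-probabilities are at most $\epsilon$.*

*In one trial, draw $y\sim P$ and perform a $\operatorname{Poi}(2\eta)$ number of checks. Each check uses a new copy of $\hat\ell(y)$ and fails with probability $(\eta-\hat\ell(y))/(2\eta)$. Accept $y$ if no check fails.*

*Then a trial accepts with probability at least $e^{-2\eta}$, and an accepted value has a law within $O(\epsilon)$ of $Q$ in total variation.*

*Proof.* Given $y$, the number of failed checks is Poisson with mean $\eta-E\hat\ell(y)$. The accepted law is therefore proportional to $e^{E\hat\ell}\,dP$. For $\epsilon\le1$ we have $\int|e^{E\hat\ell}-e^\ell|\,dP\lesssim\epsilon$. ∎

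### 3.3 Conversion on a single cell

Rescale a cell to the unit cube and let $\Pi_0$ be the projection onto $\mathcal P$.

**Lemma 4.** *Let $\Lambda\asymp L^{106}$ and $\Lambda'=(1-L^{-2})\Lambda$. Let $u\in\mathcal P$ be unknown with $\|u\|_\infty\lesssim\zeta$. Up to negligible error in total variation,*

*(i) a Poisson process with intensity $\Lambda(1+u)$ can be converted into unit white noise with drift $2\sqrt{\Lambda'}\,\Pi_0\sqrt{1+u}$;*

*(ii) unit white noise with drift $2\sqrt\Lambda(1+u)$ can be converted into a Poisson process with intensity $\Lambda'(1+u)^2$.*

*Proof.* Split the data into $J=\lceil L^6\rceil$ pieces of size $\lambda_0=\Lambda/J\asymp L^{100}$. Let $\varphi=(\varphi_1,\dots,\varphi_D)$ be an orthonormal basis of $\mathcal P$. For $v\in\mathbb R^D$ put

$$u_v=\frac{v\cdot\varphi}{\sqrt{\lambda_0}}\ \text{ in case (i)},\qquad u_v=\Big(1+\frac{v\cdot\varphi}{2\sqrt{\lambda_0}}\Big)^2-1\ \text{ in case (ii)}.$$

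A Poisson piece has intensity $\lambda_0(1+u_v)$. A Gaussian piece is equivalent to $\mathcal N(\mu_v,I_D)$ with $\mu_v=2\sqrt{\lambda_0}\int(\sqrt{1+u_v}-1)\varphi$. The true parameter satisfies $|v|\le1$.

For a point process $X$ let $S=\lambda_0^{-1/2}\int\varphi\,d(X-\lambda_0)$. Each source piece provides an unbiased estimate $V$ of $v$: in case (i) it is $S$, and in case (ii) it is the Gaussian vector itself. We have $E|V|^2\lesssim1$, and $|V|\lesssim L$ outside a negligible event.

*A common sample space.* Let $Z\sim\mathcal N(0,I_D)$ be independent of $X$, and put $\sigma=L^{-8}$ and $Y=S+\sigma Z$. Denote by $\tilde P_v$ the law of $(X,Z)$ and by $p$ the density of $Y$ under $\tilde P_0$. With $\phi$ the standard normal density, define

$$d\tilde Q_v=\frac{\phi(Y-\mu_v)}{p(Y)}\,d\tilde P_0 .$$

Under $\tilde Q_v$ we have $Y\sim\mathcal N(\mu_v,I_D)$, and the conditional law given $Y$ does not depend on $v$. Hence $(\tilde P_v)$ and $(\tilde Q_v)$ are exactly equivalent to one Poisson and one Gaussian piece respectively.

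*The density of $Y$.* We claim that

$$p(y)/\phi(y)=1+O(L^{-14})\qquad\text{for }|y|\lesssim L. \tag{3.3}$$

The cumulant function of $S$ under $\tilde P_0$ is

$$\Psi(z)=\lambda_0\int\Big(e^{z\cdot\varphi/\sqrt{\lambda_0}}-1-\frac{z\cdot\varphi}{\sqrt{\lambda_0}}\Big).$$

Fourier inversion along $z=y+i\xi$ gives

$$p(y)=(2\pi)^{-D}\int\exp\big(-z\cdot y+\Psi(z)+\sigma^2z\cdot z/2\big)\,d\xi .$$

For $|\xi|\le L^{10}$ we have $\Psi(z)=z\cdot z/2+O(L^{-20})$. The integrand then equals $e^{-(|y|^2+|\xi|^2)/2}\big(1+O(L^{-20}+\sigma^2|z|^2)\big)$. For $|\xi|>L^{10}$ we use $\operatorname{Re}\Psi(z)\le\Psi(y)$ to bound its modulus by $Ce^{-|y|^2/2}e^{-\sigma^2|\xi|^2/2}$, where $\sigma^2|\xi|^2\ge L^4$. Integration proves (3.3).

*The likelihood ratio.* Let $\Omega$ be the event that $|Z|\le L$ and that

$$\Big|\int q\,d(X-\lambda_0)\Big|\le CL\sqrt{\lambda_0}\,\|q\|_\infty$$

for all polynomials $q$ of degree at most $4\beta$. By (3.1), $\tilde P_v(\Omega^c)\lesssim e^{-cL^2}$ for $|v|\le1$. Under $\tilde Q_v$ the event $|Y|>L$ is negligible, and on its complement $d\tilde Q_v/d\tilde P_0\le2e^{2L}$ by (3.3). So $\tilde Q_v(\Omega^c)$ is negligible as well.

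Now let $v$ be complex with $\max_i|v_i|\le L^2$. Then

$$\|u_v\|_\infty\lesssim L^{-48},\qquad u_v=\lambda_0^{-1/2}v\cdot\varphi+O(L^{-96}),\qquad \mu_v=v+O(L^{-46}).$$

On $\Omega$, a Taylor expansion gives

$$\int\log(1+u_v)\,dX-\lambda_0\int u_v=\int u_v\,d(X-\lambda_0)-\frac12\int u_v^2\,dX+O(L^{-44})=v\cdot S-\frac{v\cdot v}2+O(L^{-44}).$$

For real $v$ the left side is $\log(d\tilde P_v/d\tilde P_0)$. On $\Omega$, therefore, $\ell_v=\log(d\tilde Q_v/d\tilde P_v)$ extends holomorphically to this polydisc, and

$$\ell_v=\log\frac{\phi(Y)}{p(Y)}+\sigma v\cdot Z+O(L^{-44})=O(L^{-5}).$$

By Cauchy's estimate, each Taylor coefficient of degree $j$ is $O(L^{-5-2j})$.

Truncate the Taylor series at degree $L$. In each monomial $v_{i_1}\cdots v_{i_j}$, replace the $l$-th factor by the corresponding coordinate of $V_l$, where $V_1,V_2,\dots$ come from fresh pieces. The resulting estimate of $\ell_v$ has negligible bias and bounded second moment. It is $O(L^{-5})$ when all $|V_l|\lesssim L$. Clipping it to $[-\eta,\eta]$ with $\eta=L^{-4}$ thus changes its mean negligibly. Outside $\Omega$ we set it to zero.

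*Counting the pieces.* Apply Lemma 3 with $(P,Q)=(\tilde P_v,\tilde Q_v)$ in case (i), and with the roles exchanged in case (ii). In $J$ trials the number of checks is $\operatorname{Poi}(2\eta J)$, hence at most $5L^2$ outside a negligible event. A check uses at most $L$ pieces and causes at most one rejection. Therefore $J$ source pieces give at least $J-10L^3\ge(1-L^{-2})J$ accepted values.

Successive accepted values are independent, each with a law negligibly close to that of a target piece. Recombine them and reduce the size to $\Lambda'$. In case (i), add the known constant drift and complete the observation by independent noise on $\mathcal P^\perp$. ∎

### 3.4 Proof of Theorem 1(i), and of (ii) for $N\le nL^{112}$

Take $M=(1-2L^{-2})N$ and $M'=(1-L^{-2})M$. Let $\Pi$ be the projection onto functions that belong to $\mathcal P$ on each cell and vanish on discarded blocks.

For (i), put $g=\Pi\sqrt f$. Project the Gaussian data and apply Lemma 4(ii) in each cell. This gives a Poisson process with intensity $M'g^2$. By Lemma 1 and (3.2),

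$$n\|g-\sqrt f\|_2^2\lesssim A(f;N_*,n),\qquad \|g\|_2^2\ge1-O(\zeta^2+\tau L^{C_1}).$$

Since $n\le(1-1/L)N$, the process has at least $n$ points outside a negligible event. Choose $n$ of them at random. They are i.i.d. with density $g^2/\|g\|_2^2$, which is at Hellinger distance at most $2\|g-\sqrt f\|_2$ from $f$. This proves (i).

For (ii) with $N\le nL^{112}$, we have $N_*\le n$, so that $r=1$ and $B_1=A$. On the kept blocks, replace the intensity $Mf$ by $M\Pi f$. By Lemma 1 and (3.2), the squared error in total variation is at most a constant times

$$N\int_{\rm kept}f\theta^2\le n\int f\rho_0^2 .$$

Apply Lemma 4(i), add noise to reduce the size from $M'$ to $n$, and output pure noise on discarded blocks. The result is (1.1) with $\sqrt f$ replaced by $\Pi\sqrt{\Pi f}$. Lemma 1 and (3.2) give $n\|\Pi\sqrt{\Pi f}-\sqrt f\|_2^2\lesssim A(f;N_*,n)$. ∎

## 4 From a large sample to white noise

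We now assume $N\ge nL^{112}$ and take $M=N/L^5$. More than $L^4$ independent Poisson processes with intensity $Mf$ are available, and we again call them pieces.

### 4.1 A multiscale estimator of the drift

Rescale a cell to the unit cube and write $f=a(1+u)$. Each piece has intensity $\Lambda(1+u)$. The expected count in the target is $\lambda=nah^d=\Lambda n/M$, which satisfies $1/N\le\lambda\le r$. Up to a known constant, the target is unit white noise with drift

$$v=2\sqrt\lambda\big(\sqrt{1+u}-1\big)=\sqrt\lambda\sum_{k\ge1}c_ku^k,\qquad|c_k|\le1 .$$

Let $\Pi_j$ be the projection onto functions that belong to $\mathcal P$ on each dyadic cube of side $2^{-j}$, and let $\Pi_{-1}=0$. Put $u_j=(\Pi_j-\Pi_{j-1})u$. By Lemma 1,

$$\|u_0\|_\infty\lesssim\zeta,\qquad\|u_j\|_\infty\lesssim\theta2^{-j\beta}\quad(j\ge1). \tag{4.1}$$

From a piece $X$ we obtain the unbiased estimate $\hat u_j=(\Pi_j-\Pi_{j-1})(X/\Lambda-1)$. Since $\Lambda^{-1}\lesssim\zeta^2L^{-4}$, the variance formula for Poisson integrals gives

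$$E\hat u_j(x)^2\lesssim\zeta^22^{jd},\qquad E\langle\hat u_j,w\rangle^2\lesssim\zeta^2\|w\|_2^2\quad(w\in L^2). \tag{4.2}$$

Apply (3.1) to the coefficients on each dyadic cube and to the total count. Outside a negligible event, all $j$ with $2^{jd}\le N$ satisfy $\|\hat u_j\|_\infty\lesssim\zeta2^{jd}$ and $\|\hat u_j\|_1\lesssim1$. Hence

$$\|\hat u_j\|_\infty\lesssim\zeta2^{jd},\qquad\|\hat u_j\|_2\lesssim\zeta^{1/2}2^{jd/2}. \tag{4.3}$$

For a tuple $\mathbf j=(j_1,\dots,j_k)$, write $|\mathbf j|$ for the sum and $j^*$ for the maximum of its entries. For $t\in\{1/2,1\}$, let $\mathcal J_t$ be the set of tuples with

$$1\le k\le L,\qquad j^*\le L^2,\qquad\lambda^t2^{d(|\mathbf j|-tj^*)}\le1 .$$

Define

$$\hat v=\sqrt\lambda\sum_{\mathbf j\in\mathcal J_t}c_k\,\hat u^{(1)}_{j_1}\cdots\hat u^{(k)}_{j_k},\qquad\bar v=E\hat v,$$

where different superscripts refer to different pieces. The estimator uses at most $L$ pieces and takes values in a known finite-dimensional space $\mathbb H\subset L^2$.

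**Lemma 5.** *Put $\gamma_l=t/(l-t)$. Up to a negligible term, and with $\rho_\gamma$ evaluated at any point of the cell,*

$$\|\bar v-v\|_2^2\lesssim\lambda\sum_{t<l\le L}\rho_{\gamma_l}^{2l}. \tag{4.4}$$

*If $t=1/2$, then $E\|\hat v\|_2^2\le1$, and $\|\hat v\|_2\le L^{-3}$ outside a negligible event. If $t=1$, then $E\langle\hat v,w\rangle^2\le L^{-2}\|w\|_2^2$ for all $w$.*

*Proof.* By (4.1), the expansion of $v$ over all tuples converges absolutely. Tuples with $k>L$ or $j^*>L^2$ make a negligible contribution.

Consider any other omitted tuple and let $l$ be its number of nonzero entries. Since $\lambda\le1$, we have $l>t$. Moreover $j^*\ge|\mathbf j|/l$. The failure of the last condition in $\mathcal J_t$ therefore implies

$$2^{-\beta|\mathbf j|}\le\lambda^{s\gamma_ll}.$$

There are at most $L^{2l}$ choices for the nonzero entries. Summing over the number and positions of the zero entries gives the factor $\sum_{k\ge l}\binom kl(C\zeta)^{k-l}\le2^{l+1}$. By (3.2) and $\lambda\le r$, these tuples contribute at most a constant times

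$$\sqrt\lambda\sum_{t<l\le L}\big(CL^2\theta\lambda^{s\gamma_l}\big)^l\le\sqrt\lambda\sum_{t<l\le L}2^{-l}\rho_{\gamma_l}^l .$$

This proves (4.4).

For the other claims, note that $\mathcal J_t$ has at most $(2L^2)^k$ tuples of length $k$.

Let $t=1/2$. Every retained tuple has $2^{d|\mathbf j|}\le1/\lambda\le N$. Independence and (4.2) give

$$(E\|\hat v\|_2^2)^{1/2}\le\sum_k(CL^2\zeta)^k\le1 .$$

Next bound the finest factor in $L^2$ and the others in supremum norm, using (4.3). A retained term then has norm at most $(C\zeta)^{k-1/2}\sqrt\lambda\,2^{d(|\mathbf j|-j^*/2)}\le(C\zeta)^{k-1/2}$. Hence $\|\hat v\|_2\lesssim L^2\zeta^{1/2}$.

Let $t=1$. Condition on all factors but the finest. Apply the second bound in (4.2) to that factor and the first bound to the others. This gives

$$\lambda\,E\big\langle\hat u^{(1)}_{j_1}\cdots\hat u^{(k)}_{j_k},w\big\rangle^2\le(C\zeta)^{2k}\lambda2^{d(|\mathbf j|-j^*)}\|w\|_2^2\le(C\zeta)^{2k}\|w\|_2^2 .$$

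Minkowski's inequality completes the proof. ∎

Let $\bar Q_f$ be the white noise law with local drift $\bar v$ in place of $v$ on each cell, and with zero drift on discarded blocks. We have $\lambda\asymp n\int_{\rm cell}f$. By (4.4), and by (3.2) on the discarded blocks,

$$\|\bar Q_f-Q_f^n\|_{\rm TV}^2\lesssim\sum_{t<l\le L}I_{l,\gamma_l}(f;N_*,n)+N^{-K}. \tag{4.5}$$

The summands are $B_l$ for $t=1/2$ and $T_l$ for $t=1$.

### 4.2 Completion of the proof of Theorem 1

Take $t=1/2$. In each cell apply Lemma 3 on $\mathbb H$, with $P=\mathcal N(0,I)$, $Q=\mathcal N(\bar v,I)$ and $\eta=1$. For independent copies $\hat v,\hat v'$, the variable

$$\langle y,\hat v\rangle-\tfrac12\langle\hat v,\hat v'\rangle$$

is unbiased for $\log(dQ/dP)(y)$.

Let $y$ be drawn from $P$ or from $Q$. By Lemma 5, this variable has bounded second moment and leaves $[-1,1]$ with negligible probability. After clipping, the Cauchy–Schwarz and Markov inequalities give the assumption of Lemma 3 with negligible $\epsilon$.

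Outside a negligible event, one of the first $L^2$ trials accepts, and these trials use at most $10L^3$ pieces. Complete the accepted value by independent noise on $\mathbb H^\perp$, and output pure noise on discarded blocks. This generates $\bar Q_f$ up to negligible error, and (4.5) proves (ii). ∎

### 4.3 Proof of Theorem 2

For tests it is not necessary that the kernel be positive.

**Lemma 6.** *Let $V_1,V_2,\dots$ be i.i.d. in a Euclidean space, with mean $\bar v$ and $E\langle V_1,w\rangle^2\le L^{-2}|w|^2$ for all $w$. For a bounded measurable $g$ put $\Phi(w)=\int g\,d\mathcal N(w,I)$ and*

$$\mathsf Ug=\sum_{0\le j\le L}\frac1{j!}\,\nabla^j\Phi(0)[V_1,\dots,V_j].$$

*Then $\mathsf U1=1$ and $E(\mathsf Ug)^2\le(1+\epsilon)\int g^2\,d\mathcal N(\bar v,I)$, where $\epsilon$ is negligible, uniformly in the dimension.*

*Proof.* Note that $|\bar v|\le1/L$. First suppose that $g$ has mean zero and variance one under $\mathcal N(\bar v,I)$. The Hermite expansion of $g$ gives $\|\nabla^j\Phi(\bar v)\|_{\rm HS}\le\sqrt{j!}$, where HS denotes the Hilbert–Schmidt norm. Expanding about $\bar v$, we obtain

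$$|\Phi(0)|\lesssim L^{-1},\qquad\|\nabla^j\Phi(0)\|_{\rm HS}\le\sum_{i\ge0}\frac{\sqrt{(i+j)!}}{i!}|\bar v|^i\lesssim2^{j/2}\sqrt{j!}.$$

By independence, $E(F[V_1,\dots,V_j])^2\le L^{-2j}\|F\|_{\rm HS}^2$ for every $j$-linear form $F$. Hence $E(\mathsf Ug)^2\lesssim L^{-2}$.

Also, $E\,\mathsf Ug$ is the Taylor polynomial at zero of $\Phi$, evaluated at $\bar v$. Since $\Phi(\bar v)=0$, it is bounded by the Taylor remainder, which is negligible. For general $g$, write $g=c+g^\circ$ with $g^\circ$ centered and expand the square. ∎

Take $t=1$. By Lemma 5, we may apply Lemma 6 in each cell to independent copies of $\hat v$. Let $\mathsf U^\otimes$ be the tensor product of these operators over the cells. It does not depend on $f$, and its squared norm is at most $5/4$ for large $N$.

Given $\psi$, let $g$ be its conditional expectation under $\bar Q_f$ given the coordinates in the spaces $\mathbb H$. This function takes values in $[0,1]$. It does not depend on $f$, since the other coordinates have a known law under $\bar Q_f$. Put $\psi'=\mathbf 1(\mathsf U^\otimes g\ge1/2)$. Then

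$$P(\psi'=1)\le4E(\mathsf U^\otimes g)^2\le5\,\bar Q_fg^2\le5\,\bar Q_f\psi .$$

Since $\mathsf U^\otimes1=1$, the same argument applied to $1-g$ gives $P(\psi'=0)\le5\,\bar Q_f(1-\psi)$. Now use (4.5). ∎

## 5 Heuristics for the exponents

Consider a cube of side $h$ on which the density is close to $a$. A Hölder bump has relative size $\theta=h^\beta/a$. The expected counts in the source and the target are $\Lambda=Nah^d$ and $\lambda=r\Lambda$.

One sample point in the cube changes the log-likelihood ratio by about $\theta$. White noise changes it by about $\sqrt\Lambda\,\theta$, and has light tails. To place a point correctly we therefore need $\Lambda\gtrsim1$. All structure below this scale is lost, and its total effect on the target is $A$.

In the other direction, the drift $\sqrt f$ contains every power of the bump. White noise detects the $k$-th power with advantage $\sqrt\lambda\,\theta^k$. A sample detects it only when $k$ points fall in the same cube, so that its advantage is $\Lambda^k\theta^k$. The two are equal at $\Lambda=r^{1/(2k-1)}$, which gives $B_k$. Higher powers are harder to reproduce but contribute less to the drift. The most expensive power grows as the density falls, and this causes the sequence of phase transitions.

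For a single test, evidence from different cubes adds in squared Hellinger distance. We must then compare $\lambda\theta^{2k}$ with $\Lambda^k\theta^{2k}$. These are equal at $\Lambda=r^{1/(k-1)}$, which gives $T_k$.

## 6 Lower bounds

### 6.1 Construction of the alternatives

In each part of Theorem 3 we are given $f_0\in\Theta_0$ with $I_{k,\gamma}(f_0;N',n)/\log n\to\infty$. Here $N'=N\log^2n$ and $(k,\gamma)=(1,0)$ in part (i), and $N'=N$ otherwise.

The set $\{f_0<1/n\}$ contributes at most one to $I_{k,\gamma}$. The rest splits into $O(\log n)$ dyadic level sets. So there are $a\ge1/n$ and $E=\{a\le f_0<2a\}$ with

$$na|E|\rho^{2k}\to\infty,$$

where $\rho$ is the value of $\rho_\gamma$ at level $a$. In particular $\rho\ge n^{-1/2}$.

Let $\epsilon_n\to0$ slowly, and partition $[0,1]^d$ into cubes of side $h\asymp\epsilon_n(a\rho)^{1/\beta}$. Put $\theta=h^\beta/a$, $\Lambda=Nah^d$ and $\lambda=nah^d$. If $m_0$ is the number of cubes meeting $E$, then

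$$\theta\to0,\qquad\Lambda=o\big((n/N)^\gamma N/N'\big),\qquad m_0\lambda\theta^{2k}\to\infty,\qquad\log m_0\lesssim\log n. \tag{6.1}$$

By Lemma 1, $f_0\asymp a$ on these cubes.

Fix a smooth function $\chi\ne0$ with integral zero and compact support in $(0,1)^d$. On the $j$-th cube, with corner $x_j$, put $\phi_j=ch^\beta\chi((\cdot-x_j)/h)$. For $t_j\in[-1,1]$ and $m\le m_0$ let

$$f_t=f_0+\sum_{j=1}^mt_j\phi_j .$$

The perturbation has Hölder constant $O(c)$. Its derivatives of order $i<\beta$ are $O(h^{\beta-i})=o(f_0^{1-i/\beta})$, and $f_t/f_0\to1$ uniformly. Hence $f_t\in\Theta$ for a sufficiently small fixed $c>0$ and all large $n$.

### 6.2 Proof of Theorem 3(ii) and (iii)

Let $\pi_+$ and $\pi_-$ be the laws of $U/k$, where $U\sim\operatorname{Bin}(k,1/2)$ is conditioned to be even and odd respectively. The mean value theorem for finite differences gives, for real $g\in C^k[0,1]$ and some $\xi\in[0,1]$,

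$$\Big|\int g\,d(\pi_+-\pi_-)\Big|=2^{1-k}k^{-k}|g^{(k)}(\xi)|. \tag{6.2}$$

We compare the mixtures over $t_j\sim\pi_\pm$ on one cube, first in the source and then in the target.

A Poisson process with intensity $2Nf$ generates $\mathcal E_N^D$ up to an error $o(1)$, so we may use it as the source. Its count in the cube has mean of order $\Lambda$ and a law free of $t_j$. Given that the count is $i$, the likelihood ratio against $t_j=0$ is

$$\prod_{l\le i}\Big(1+t_j\frac{\phi_j}{f_0}(X_l)\Big)\ge2^{-i}.$$

Its $k$-th derivative in $t_j$ vanishes for $i<k$ and is at most $C^i\theta^k$ otherwise. By (6.2), the two source mixtures satisfy

$$\|P_+-P_-\|_{\rm TV}\lesssim\Lambda^k\theta^k,\qquad H^2(P_+,P_-)\lesssim\Lambda^k\theta^{2k}. \tag{6.3}$$

In the target, let $w_j$ be the $L^2$-normalized indicator of a subcube of side $\asymp h$ on which $\phi_j\gtrsim h^\beta$. The statistic $\sqrt n\int w_j\,(dY-2\sqrt{f_0}\,dx)$ is normal with variance one and mean

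$$\mu(t_j)=2\sqrt n\int\big(\sqrt{f_0+t_j\phi_j}-\sqrt{f_0}\big)w_j .$$

We have $\mu(0)=0$ and $|\mu^{(i)}|\asymp\sqrt\lambda\,\theta^i$ for $1\le i\le k$. The sine of the statistic has expectation $e^{-1/2}\sin\mu(t_j)$. Since $\lambda\to0$,

$$|(\sin\mu)^{(k)}|=|\mu^{(k)}\cos\mu+O(\lambda\theta^k)|\asymp\sqrt\lambda\,\theta^k .$$

By (6.2), the two target mixtures satisfy

$$\|Q_+-Q_-\|_{\rm TV}\ge\Delta:=c'\sqrt\lambda\,\theta^k. \tag{6.4}$$

*Part (ii).* Take $m=m_0$. Draw independent uniform signs $\omega_j$ and then $t_j\sim\pi_{\omega_j}$. The signs are determined by $f_t$, because $\pi_+$ and $\pi_-$ have disjoint supports. The task is to guess at least $m(1/2+3\Delta/8)$ of them correctly.

By (6.4), the target gives independent guesses, each correct with probability at least $(1+\Delta)/2$. By (6.1), $\Lambda^{2k-1}=o(n/N)$, that is $\Lambda^k=o(\sqrt\lambda)$. The total variation in (6.3) is thus eventually at most $\Delta/2$.

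The source can then be generated from a channel that reveals each sign independently with probability $\Delta/2$ and erases it otherwise. For any rule in the source, the number of correct guesses is therefore stochastically at most $\operatorname{Bin}(m,1/2+\Delta/4)$. Hoeffding's inequality gives

$$\delta(\mathcal E_N^D,\mathcal E_n^G)\ge1-2e^{-m\Delta^2/32}-o(1)\to1 .$$

*Part (iii).* Now (6.1) gives $\Lambda^k=o(\lambda)$. Choose $m\le m_0$ such that $m\lambda\theta^{2k}\to\infty$ and $m\Lambda^k\theta^{2k}\to0$. Consider the priors $\pi_+^{\otimes m}$ and $\pi_-^{\otimes m}$.

By (6.3), the Hellinger distance between the source mixtures tends to zero. By (6.4) and Hoeffding's inequality, some test in the target has average errors at most $\epsilon_n'\to0$. Let the two hypotheses consist of those $f_t$ in the respective supports at which this test errs with probability at most $\sqrt{\epsilon'_n}$. They are consistently testable in the target. By Markov's inequality they have prior mass tending to one, so the minimax sum of errors in the source tends to one. ∎

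### 6.3 Proof of Theorem 3(i)

Write $\mathcal G_n=(G_f)$ for the source. We only use that it is Gaussian and that

$$NH^2(f_n,g_n)\to0\quad\Longrightarrow\quad\|G_{f_n}-G_{g_n}\|_{\rm TV}\to0 . \tag{6.5}$$

This holds for $\mathcal E_N^G$, and it holds whenever $\delta(\mathcal E_N^D,\mathcal G_n)\to0$.

Fix large constants $\kappa$ and $M$. By (6.1) we can choose $m\to\infty$ such that

$$\kappa_n^2:=n\sum_{j\le m}\int\phi_j^2/f_0\to\kappa^2 .$$

Then $m\lambda\theta^2\asymp1$. We restrict the parameter to $f_\omega$, $\omega\in\{-1,1\}^m$.

On this finite set, martingale convergence of the likelihoods allows us to replace $\mathcal G_n$ by finitely many of its coordinates, with error $o(1)$ in Le Cam distance. By (6.5), neighbouring laws are not mutually singular, so all the laws have the same affine support. After restricting to it, we may write $G_{f_\omega}=\mathcal N(\vartheta_\omega)$, where $\vartheta=(\mu,\Sigma)$ and $\Sigma$ is invertible. We use the Hilbert norms

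$$\|(x,\Gamma)\|_\vartheta^2=|\Sigma^{-1/2}x|^2+\|\Sigma^{-1/2}\Gamma\Sigma^{-1/2}\|_{\rm HS}^2,$$

whose properties are collected in Lemma 7.

*Step 1: smoothing the Gaussian experiment.* Put $\epsilon=(\Lambda\log^2n)^{1/2}$ and $q=\epsilon\lambda/\Lambda$. Both tend to zero by (6.1), and $qm\asymp\epsilon/(\Lambda\theta^2)\to\infty$.

If $\omega$ and $\omega'$ differ in at most $\lceil qm\rceil$ places, then $NH^2(f_\omega,f_{\omega'})\lesssim\epsilon$. By (6.5) and Lemma 7(i),

$$\|\vartheta_{\omega'}-\vartheta_\omega\|_{\vartheta_\omega}\le\eta_n\to0,$$

uniformly over such pairs. Chaining with Lemma 7(ii) gives the bound $2^l\eta_n$ when they differ in at most $l\lceil qm\rceil$ places.

Now let $\omega'$ arise from $\omega$ by flipping each sign independently with probability $q$, and let $\xi_j$ indicate the $j$-th flip. Since $E\,4^{\sum_j\xi_j/(qm)}\le e^3$, we obtain

$$E\|\vartheta_{\omega'}-\vartheta_\omega\|_{\vartheta_\omega}^2\lesssim\eta_n^2 . \tag{6.6}$$

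Define $\tilde\vartheta_\omega=E\vartheta_{\omega'}$. By (6.6) and Lemma 7(i), we may replace $\mathcal N(\vartheta_\omega)$ by $\mathcal N(\tilde\vartheta_\omega)$, with error $o(1)$ uniformly in $\omega$.

Write $\omega^j$ for $\omega$ with the $j$-th sign reversed. Then

$$\tilde\vartheta_{\omega^j}-\tilde\vartheta_\omega=\frac{1-2q}{q(1-q)}\,E\big[(\xi_j-q)(\vartheta_{\omega'}-\vartheta_\omega)\big].$$

The variables $\xi_j-q$ are orthogonal with variance $q(1-q)$. Bessel's inequality, (6.6) and Lemma 7(ii) therefore give, for large $n$ and all $\omega$,

$$\sum_js_j(\omega)^2\le\frac1q,\qquad s_j(\omega):=\|\tilde\vartheta_{\omega^j}-\tilde\vartheta_\omega\|_{\tilde\vartheta_\omega}. \tag{6.7}$$

*Step 2: the output barely depends on the signs in the cubes it visits.* Fix any kernel into $([0,1]^d)^n$. Let $g_\omega$ be the density, with respect to $P_{f_0}^n$, of the absolutely continuous part of the image of $\mathcal N(\tilde\vartheta_\omega)$. Put $F_\omega=g_\omega\wedge M$.

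Let $y_j=Cs_j(\omega)\log m$ with $C$ large. If $s_j(\omega)\le1/2$, then by Lemma 7(iii) the laws at $\omega$ and $\omega^j$ satisfy

$$G(\cdot)\le e^{y_j}G'(\cdot)+2m^{-2}$$

in both orders. This inequality is preserved by kernels. Hence

$$|F_\omega-F_{\omega^j}|\le My_j+R_j,\qquad R_j\ge0,\qquad\int R_j\,dP_{f_0}^n\le4m^{-2}. \tag{6.8}$$

If $s_j(\omega)>1/2$, then (6.8) is trivial.

From now on $E$ denotes expectation for uniform $\omega$ and an independent $x\sim P_{f_0}^n$. Let $\mathcal S(x)$ be the set of $j\le m$ whose cube contains a point of $x$, so that $P_{f_0}^n(j\in\mathcal S)\lesssim\lambda$. Let $\bar F$ be the average of $F_\omega(x)$ over the signs in $\mathcal S(x)$.

The Poincaré inequality on the discrete cube, together with (6.7) and (6.8), yields

$$E(F-\bar F)^2\le\sum_jE\big[\mathbf 1(j\in\mathcal S)(F_\omega-F_{\omega^j})^2\big]\lesssim M^2\frac{\lambda\log^2n}{q}+\frac Mm=M^2\epsilon+\frac Mm\to0 . \tag{6.9}$$

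The bound is uniform in the kernel.

*Step 3: a true sample does depend on these signs.* Put

$$z_j=\sum_{i=1}^n\frac{\phi_j(x_i)}{f_0(x_i)},\qquad Z=\sum_j\omega_jz_j,\qquad\mathcal A=\Big\{Z>\Big(\kappa\sum_jz_j^2\Big)^{1/2}\Big\}.$$

Under $P_{f_\omega}^n$, the variable $Z$ has mean $\kappa_n^2$ and variance at most $2\kappa_n^2$, and $\sum_jz_j^2$ has mean at most $3\kappa_n^2$ for large $n$. The Chebyshev and Markov inequalities give $P_{f_\omega}^n(\mathcal A)\ge1-C\kappa^{-1/2}$, with $C$ absolute.

In contrast, fix $x$ and the signs outside $\mathcal S(x)$, and let the other signs be uniform. Then $Z$ is centered with variance $\sum_jz_j^2$, so $\mathcal A$ has probability at most $1/\kappa$. Since $E\bar F\le1$, (6.9) gives

$$E[F\mathbf 1_{\mathcal A}]\le1/\kappa+o(1).$$

Finally, $p_\omega=dP_{f_\omega}^n/dP_{f_0}^n$ satisfies $Ep_\omega^2\le e^{\kappa_n^2}$. The total variation error of the kernel, averaged over $\omega$, is at least

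$$E(p_\omega-g_\omega)_+\ge E\big[(p_\omega\wedge M-F_\omega)\mathbf 1_{\mathcal A}\big]\ge1-C\kappa^{-1/2}-\frac{e^{\kappa^2}}M-\frac1\kappa-o(1).$$

Let $n\to\infty$, then $M\to\infty$, and then $\kappa\to\infty$. ∎

## Appendix

### A Proof of Theorem 4

At the level $a=n^{-\alpha}$, and with $N=n^\nu$, the ratio in (2.1) equals

$$\frac{r^{\gamma s}}{N^sa^{1+s}}=n^{-\frac{1-\alpha}{2k}+s[e_k-(1+\gamma)(\nu-1)]}. \tag{A.1}$$

For $A$, $B_k$ and $T_k$, the factor $1/(1+\gamma)$ is $1$, $1-1/(2k)$ and $1-1/k$ respectively.

Suppose that $\nu$ exceeds the relevant exponent in (1.4) by $\epsilon>0$. Then (A.1) is at most $n^{-(1-\alpha)/(2k)-s\epsilon}$ for every relevant $k$. The function $f\mapsto f^{1-2k(1+s)}$ is decreasing, and passing from $N$ to $N_*$ changes the ratio only by a fixed power of $\log n$. Hence

$$\sup_\Theta I_{k,\gamma}(f;N_*,n)\le n^{-ks\epsilon}$$

for large $n$, uniformly in $k$. Theorems 1 and 2 give the positive statements.

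For the converse, let $g$ be the density proportional to $(x_1-1/2)_+^\beta$, and put

$$f_0=\frac{n^{-\alpha}}2+\Big(1-\frac{n^{-\alpha}}2\Big)g .$$

For large $R$, and with $R'=R/2$, we have $f_0\in\Theta_0$. Moreover $f_0=n^{-\alpha}/2$ on half of the cube. If $\alpha<1$ and $\nu$ is below the relevant exponent, then for some fixed $k$ the bracket in (A.1) is positive. So $I_{k,\gamma}(f_0;N',n)$ grows polynomially and Theorem 3 applies.

The parameter spaces increase with $\alpha$, and all three exponents tend to $1+1/s$ as $\alpha\uparrow1$. This gives the lower bounds for $\alpha=1$, for $\mathcal H^\beta(R)$ and for $\mathcal C^\beta(R)$.

It remains to prove the upper bounds on the full balls. Since $H^2(f,g)\le\|f-g\|_\infty$, the ball $\mathcal C^\beta(R)$ has a Hellinger $\epsilon$-net with $\exp(O(\epsilon^{-2/s}))$ elements. In either model, an $\epsilon$-net with at most $\exp(cN\epsilon^2)$ elements and $N\epsilon^2\ge1$ yields a density-valued estimator with squared Hellinger risk $O(\epsilon^2)$; see [3]. Thus

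$$EH^2(\hat f,f)\lesssim N^{-s/(1+s)}.$$

Drawing the target data from $\hat f$ gives a squared deficiency of order at most $nN^{-s/(1+s)}$. This vanishes for $\nu>1+1/s$, and then tests transfer as well. ∎

### B A lemma on Gaussian measures

**Lemma 7.** *Let $\vartheta,\vartheta'$ be the parameters of two nondegenerate Gaussian laws, and put $\eta=\|\vartheta'-\vartheta\|_\vartheta$. Uniformly in the dimension:*

*(i) their total variation distance tends to zero if and only if $\eta\to0$;*

*(ii) if $\eta\le1/2$, then $(1-\eta)\|\cdot\|_{\vartheta'}\le\|\cdot\|_\vartheta\le(1+\eta)\|\cdot\|_{\vartheta'}$;*

*(iii) if $\eta\le1/2$ and $y\ge1$, then under either law the log-likelihood ratio exceeds $C\eta y$ in absolute value with probability at most $2e^{-y}$.*

*Proof.* After an affine change of variables, $\vartheta=(0,I)$ and $\vartheta'=(\mu,\operatorname{diag}(\sigma_i))$. Then $\eta^2=\sum_i\mu_i^2+\sum_i(\sigma_i-1)^2$. The Hellinger affinity is

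$$\prod_i\Big(\frac{2\sqrt{\sigma_i}}{1+\sigma_i}\Big)^{1/2}\exp\Big(-\frac{\mu_i^2}{4(1+\sigma_i)}\Big),$$

which gives (i). Part (ii) follows from $1-\eta\le\sigma_i\le1+\eta$.

Under either law, the log-likelihood ratio has the form $c+\sum_i\big(a_iZ_i+b_i(Z_i^2-1)\big)$. Here the $Z_i$ are independent standard normal variables, $|c|\lesssim\eta^2$ and $\sum_i(a_i^2+b_i^2)\lesssim\eta^2$. Bernstein's inequality gives (iii). ∎
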